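\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Temporal Fair Division of Mixed Manna with Few Item Types:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider agents with additive valuations who share indivisible items that arrive one at a time. Each item may help some agents and harm others. Choi, Li, and Teh (2026) proved that, if there are at most $k$ item types, an online cyclic rule keeps the allocation envy-free up to $\lceil k/2\rceil$ items at all times. We give a simpler proof of this theorem by showing that their rule is a snake draft. The items of each type are dealt onto $n$ piles, one for each agent, and the agents choose their piles in advance, in an order that reverses from one type to the next. No agent envies a pile that she could have chosen, and this observation replaces the case analysis of the original proof. The argument extends to $k$ labeled classes of items within which each agent's values move monotonically toward zero. We also adapt a known discrepancy argument to show that no deterministic online rule improves on $\lceil k/2\rceil$, already for two agents and goods.
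\end{abstract}

\section{Introduction}

When indivisible items are divided among agents, some envy is often unavoidable. One therefore asks how many items an agent must disregard before her envy toward another agent disappears. An allocation is \emph{envy-free up to $\ell$ items} (EF$\ell$) if $\ell$ items always suffice; the case $\ell=1$ goes back to \citet{lipton2004} and \citet{budish2011}. In \emph{mixed manna}, agents may disagree even on whether an item is worth having. An agent may then disregard chores in her own bundle as well as goods in the other bundle \citep{aziz2022}.

\emph{Temporal fair division} asks for such a guarantee throughout a sequence of irrevocable assignments \citep{he2019,cookson2025,elkind2025}. With three or more agents, EF1 cannot always be maintained, even if the whole sequence is known \citep{he2019}. Positive results thus rely on structure in the instance. A natural assumption is that the items come in a few \emph{types}, such as day shifts and night shifts, and that items of one type are interchangeable.

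\citet{choi2026} prove that, for mixed manna with at most $k$ types, an online rule maintains EF$\lceil k/2\rceil$. For each type, their rule splits the agents into three groups according to the sign of their value, sorts each group in a prescribed direction, and cycles through the resulting list. The proof fixes two agents and determines their relative positions in these lists. It distinguishes four cases, according to which agent has the smaller label and whether the envious agent likes the type. It then builds the sets of deleted items and checks the remaining counts once more for each sign. This suggests the following question:
\begin{quote}
\emph{Is there a single principle that produces these lists and makes their fairness evident?}
\end{quote}

\subsection{Our Results}

The principle is to let the agents choose their own places in the list. We use it to reprove the item-type theorem of \citet[Theorem~3.1]{choi2026} in full, including the statement about their particular rule. We do not revisit the other settings of that paper. Valuations are additive throughout.

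\paragraph{Few item types.}
Deal the items of one type cyclically onto $n$ piles, where $n$ is the number of agents. An earlier pile is never smaller than a later one, so an agent can tell which pile is best for her before any item is dealt. We let the agents choose piles one after another, and we reverse their order for each new type. Agent $i$ can envy a pile of agent $j$ only if $j$ chose first, which happens for at most $\lceil k/2\rceil$ types. One deletion makes two such piles equal. This gives EF$\lceil k/2\rceil$ after every arrival (Theorem~\ref{thm:draft}), without determining where any agent ends up in the list. The rule of \citet{choi2026} is one way of breaking ties in this draft (Corollary~\ref{cor:cyclic}).

The same argument applies to $k$ classes of nonidentical items, provided that each item's class is revealed on arrival and each agent's values within a class move monotonically toward zero (Proposition~\ref{prop:fading}).

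\paragraph{Limits of online rules.}
For every $k\ge1$ and every deterministic online rule for two agents, there is a sequence of $k$ goods whose allocation is not EF$(\lceil k/2\rceil-1)$ (Proposition~\ref{prop:lower}). Hence $\lceil k/2\rceil$ is the best guarantee for deterministic online rules that depends on $k$ alone.

\subsection{Related Work}

\paragraph{Temporal fair division.}
For two types of goods, or two types of chores, \citet{elkind2025} maintain EF1 by running round-robin forward on one type and backward on the other. \citet{choi2026} extend this to $k$ types and arbitrary signs, and theirs is the only earlier proof of that extension known to us. We keep the cyclic dealing and the alternating directions of these two papers, as well as the accounting of one deletion per type from the latter. What we add is the description of the lists as the outcome of a draft, and the proof that follows from it. For unrestricted chores and at least three agents, \citet{chen2026} and \citet{teh2026} have since shown that EF1 cannot always be maintained.

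\paragraph{Round-robin and drafts.}
That an agent does not envy those who choose after her is the familiar first step in the analysis of round-robin \citep{caragiannis2019}. Opposite orders also underlie the double round-robin rule of \citet{aziz2022}. Drafts whose order reverses in each round are well known; see, for example, \citet{budish2012} and \citet{echenique2025}. The closest precedent for our viewpoint is due to \citet{feige2023}. In an offline model with chores, they let agents select their roles in a picking sequence by a preliminary random serial dictatorship, in order to prevent ex-ante envy. Our agents select roles in a cycle, and their choices remain optimal after every arrival.

\paragraph{Online lower bounds.}
\citet{choi2026} give a three-type instance on which their own rule violates EF1. For unrestricted goods, \citet{neoh2026} rule out online approximations of proportionality up to any fixed number of items against an adaptive adversary. Our lower bound is an adaptation of the adaptive adversary for online interval discrepancy in \citet[Lemma~11]{jiang2019}, who also relate that problem to ordinal envy.

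\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents. Items $o_1,\dots,o_m$ arrive in this order, and each is given irrevocably to one agent. Agent $i$ has a value $v_i(o)\in\mathbb{R}$ for each item $o$, and $v_i(S):=\sum_{o\in S}v_i(o)$ for a set $S$ of items. At any moment, $A_i$ denotes the set of items that agent $i$ has received, and $A=(A_1,\dots,A_n)$ is the current \emph{allocation}.

A rule is \emph{online} if it assigns each item without any information about later items. Two items have the same \emph{type} if no agent values them differently. We number the types $1,\dots,q$ in order of first arrival and write $w_{i,r}$ for agent $i$'s value for an item of type $r$.

\begin{definition}[EF$\ell$]\label{def:efl}
An allocation $A$ is \emph{EF$\ell$} if, for all agents $i\ne j$, there is a set $X$ of at most $\ell$ items such that $v_i(A_i\setminus X)\ge v_i(A_j\setminus X)$, where each $o\in X$ either lies in $A_i$ and has $v_i(o)\le0$, or lies in $A_j$ and has $v_i(o)\ge0$.
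\end{definition}

Our guarantees hold after every arrival. If items arrive in rounds, one may order each round arbitrarily, and the guarantees then hold at the end of every round.

\section{Few Item Types}\label{sec:types}

Algorithm~\ref{alg:draft} keeps $n$ numbered piles for each type. When a type first appears, the agents take turns choosing among its piles, which are still empty. A pile is \emph{free} until someone chooses it. An agent who values the type at zero may break the tie in any way that does not depend on later items.

\begin{algorithm}[ht]
\caption{Snake draft of piles}
\label{alg:draft}
\begin{algorithmic}[1]
\FOR{each arriving item $o$, of type $r$}
    \IF{$o$ is the first item of type $r$}
        \STATE create empty piles $D_{r,1},\dots,D_{r,n}$
        \FOR{$i=1,\dots,n$ if $r$ is odd, and $i=n,\dots,1$ if $r$ is even}
            \STATE agent $i$ chooses the first free pile if $w_{i,r}>0$, the last free pile if $w_{i,r}<0$, and any free pile if $w_{i,r}=0$
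        \ENDFOR
    \ENDIF
    \STATE put $o$ on the next pile in the cycle $D_{r,1},\dots,D_{r,n},D_{r,1},\dots$
    \STATE give $o$ to the agent who chose that pile
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:draft}
Algorithm~\ref{alg:draft} is online. For additive valuations with $q$ item types, its allocation is EF$\lceil q/2\rceil$ after every arrival.
\end{theorem}

\begin{proof}
No step refers to later items, so the rule is online. Fix a moment and two agents $i\ne j$. For each type $r$ seen so far, let $A_{i,r}$ and $A_{j,r}$ be their piles of that type. Cyclic dealing gives
\begin{equation}\label{eq:sizes}
|D_{r,1}|\ge|D_{r,2}|\ge\dots\ge|D_{r,n}|\ge|D_{r,1}|-1.
\end{equation}
Agent $i$ values pile $D_{r,p}$ at $w_{i,r}|D_{r,p}|$. By \eqref{eq:sizes}, the pile she chose is therefore a best one for her among those that were free at her turn. So $v_i(A_{i,r})<v_i(A_{j,r})$ is possible only if $j$ chose before $i$ for type $r$. All such $r$ have the same parity, so there are at most $\lceil q/2\rceil$ of them.

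For each $r$ with $v_i(A_{i,r})<v_i(A_{j,r})$, delete one item from the larger of the two piles. By \eqref{eq:sizes}, they now have equal size and hence equal value. Since the deletion raised $v_i(A_{i,r})-v_i(A_{j,r})$, it is one that Definition~\ref{def:efl} permits. Agent $i$ now weakly prefers her own pile for every type, and summing over the types completes the proof.
\end{proof}

\paragraph{Relation to \citet{choi2026}.}
Let $P_r$, $Z_r$, and $C_r$ be the sets of agents whose value for type $r$ is positive, zero, and negative, respectively. The cyclic rule of \citet{choi2026} puts each new type in the smaller of two initially empty groups $F$ and $R$, preferring $F$ in a tie. Thus $F$ holds the odd types and $R$ the even ones. The items of type $r$ are assigned cyclically along the following list, in which agents are sorted by label:
\[
\begin{array}{llll}
r\text{ odd:} & P_r\text{ increasing,} & Z_r\text{ increasing,} & C_r\text{ decreasing;}\\
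r\text{ even:} & P_r\text{ decreasing,} & Z_r\text{ increasing,} & C_r\text{ increasing.}
\end{array}
\]

\begin{corollary}[{\citealp[Theorem~3.1]{choi2026}}]\label{cor:cyclic}
The cyclic rule is online, and for additive valuations with $q$ item types it is EF$\lceil q/2\rceil$ after every arrival. In particular, it maintains EF$\lceil k/2\rceil$ whenever there are at most $k$ types.
\end{corollary}

\begin{proof}
Break ties in Algorithm~\ref{alg:draft} by letting the $a$-th smallest agent of $Z_r$ choose pile $|P_r|+a$. In the order of their turns, the agents of $P_r$ take piles $1,2,\dots$ and those of $C_r$ take piles $n,n-1,\dots$, so the middle piles do remain free for $Z_r$. The owners of piles $1,\dots,n$ form the list above, and Theorem~\ref{thm:draft} applies.
\end{proof}

For example, suppose that four agents value an odd type at $(-1,2,-3,1)$. In turn, they choose piles $4$, $1$, $3$, and $2$. The items then go to agents $2,4,3,1,2,\dots$, as the cyclic rule prescribes.

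\paragraph{Items need not be identical.}
The proof of Theorem~\ref{thm:draft} rests on two facts: each agent's choice stays optimal over time, and one deletion removes any envy between two piles. Both hold more generally. Call a class of items \emph{fading} if each agent's values for its items, in order of arrival, are either nonnegative and nonincreasing, or nonpositive and nondecreasing. The alternative may differ between agents. For instance, a type becomes a fading class when every agent discounts the future at her own rate.

\begin{proposition}\label{prop:fading}
Suppose that valuations are additive, the items are partitioned into at most $k$ fading classes, and each item's class is revealed on arrival. Run Algorithm~\ref{alg:draft} with classes in place of types, taking $w_{i,r}$ to be agent $i$'s value for the first item of class $r$. Then the allocation is EF$\lceil k/2\rceil$ after every arrival.
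\end{proposition}

The proof is in Appendix~\ref{app:fading}.

\section{Limits of Online Rules}\label{sec:limits}

We next ask whether a different online rule could need fewer deletions. With two agents, an adversary can choose the values by binary search so that each agent prefers every single item of the other agent to her own entire bundle. Removing the envy toward the larger bundle then requires deleting all of it.

\begin{proposition}\label{prop:lower}
For every $k\ge1$ and every deterministic online rule for two agents, there is an additive instance with $k$ items, all valued positively by both agents, whose final allocation is not EF$(\lceil k/2\rceil-1)$. This holds even if the rule is told $k$ in advance.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. An instance with $k$ items has at most $k$ types, so for two agents no deterministic online rule has a better guarantee than Corollary~\ref{cor:cyclic}. The restriction to online rules matters: if a sequence of goods is known in advance, two agents can always maintain EF1 \citep{he2019}.

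\section{Conclusion}

The cyclic rule for mixed manna with $k$ item types is a snake draft of piles that are filled after they are chosen. It maintains EF$\lceil k/2\rceil$ because, for any two agents, each chooses second at most $\lceil k/2\rceil$ times, and choosing second costs at most one item. For two agents, this bound is optimal among deterministic online rules. Our results do not determine the best bound in terms of $k$ when the arrival sequence is known and the number of agents is arbitrary.

\appendix

\section*{APPENDIX}

\section{Omitted Proof from Section~\ref{sec:types}}\label{app:fading}

\begin{proof}[Proof of Proposition~\ref{prop:fading}]
Fix a moment, agents $i\ne j$, and a class $r$ that has appeared. If $w_{i,r}=0$, then agent $i$ values every item of the class at zero, and the class causes her no envy. Assume that $w_{i,r}\neq0$, and let $u(S):=\sum_{o\in S}|v_i(o)|$. On subsets of the class, $v_i=u$ if $w_{i,r}>0$ and $v_i=-u$ if $w_{i,r}<0$.

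We use the standard pairing argument for round-robin. For $p<p'$, piles $D_{r,p}$ and $D_{r,p'}$ receive items alternately, beginning with $D_{r,p}$, and $|v_i|$ is nonincreasing along this alternating sequence. If $D_{r,p}$ is empty, so is $D_{r,p'}$. Otherwise, let $f$ be the first item of $D_{r,p}$. Comparing each later item in the sequence with its predecessor gives
\begin{equation}\label{eq:fading}
u(D_{r,p})\ \ge\ u(D_{r,p'})\ \ge\ u(D_{r,p}\setminus\{f\}).
\end{equation}

By the first inequality, agent $i$ chose a best pile among those that were free at her turn. As before, she therefore envies $j$'s pile in at most $\lceil k/2\rceil$ classes. In each such class, the earlier of their two piles belongs to $j$ if $w_{i,r}>0$ and to $i$ if $w_{i,r}<0$. Deleting its first item is thus permitted by Definition~\ref{def:efl}, and it removes the envy within the class by the second inequality in~\eqref{eq:fading}. Summing over the classes proves the claim.
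\end{proof}

\section{Omitted Proof from Section~\ref{sec:limits}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Item $o_s$ has an integer exponent $a_s$ and values $v_1(o_s)=2^{a_s}$ and $v_2(o_s)=2^{-a_s}$. Set $a_1:=0$ and, for $1\le s<k$,
\[
a_{s+1}:=
\begin{cases}
a_s+2^{k-1-s} & \text{if the rule gives $o_s$ to agent $1$,}\\
a_s-2^{k-1-s} & \text{if the rule gives $o_s$ to agent $2$.}
\end{cases}
\]
Since the rule is deterministic and online, this defines a fixed instance. Let $A$ be its final allocation.

Each step is longer than all later steps together. Hence, for $t>s$, we have $a_t>a_s$ if $o_s\in A_1$ and $a_t<a_s$ if $o_s\in A_2$. It follows that the exponents are distinct and that every exponent in $A_1$ is smaller than every exponent in $A_2$. A power of two exceeds any finite sum of distinct smaller powers of two. Thus each agent values every single item in the other bundle strictly more than her whole bundle.

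Some agent $j$ holds at least $\lceil k/2\rceil$ items. All values are positive, so the other agent may delete items only from $A_j$, and she remains envious as long as one of them is left. Therefore $A$ is not EF$(\lceil k/2\rceil-1)$.
\end{proof}

\end{document}
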